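\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GE}{\mathrm{GE}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\pMP}{p_{\mathrm{MP}}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Optimal Cutoff of $\epsilon$-PCA\\ for Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
$\epsilon$-PCA fits a Gaussian model by keeping the $K$ largest
eigenvalues of the empirical covariance and replacing the others with a
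noise floor $\epsilon$. For isotropic Gaussian data with
dimension-to-sample-size ratio $\alpha<1$, Kim showed that the limiting
Kullback--Leibler generalization error is minimized by cutting the
spectrum at $\epsilon$, provided that $\epsilon$ lies below a collapse
threshold $\epsilon_*(\alpha)$. We prove that the same rule is optimal,
up to the same threshold, for every covariance $\Sigma\succeq I$ and
every $\alpha\neq1$. No upper bound, limiting spectrum or spike
structure is assumed. The optimality is exact: outside an event whose
probability is exponentially small in the dimension, uniformly in
$\Sigma$, the rule selects the rank that an oracle knowing $\Sigma$
would select for the given dataset. The threshold cannot be raised. For
spiked covariances we also find the cutoff beyond the threshold. The
proof treats the empirical eigenvalues, given the eigenvectors, as
repelling charges and compares their equilibrium with the zeros of a
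Laguerre polynomial.
\end{abstract}

\medskip
\noindent
\textbf{Keywords:}
Generalization error; Kullback--Leibler divergence; principal component
analysis; random matrix theory; Laguerre polynomials; spiked covariance;
phase transitions.

\section{Introduction}
\label{sec:intro}

The best size for a statistical model usually depends on the
distribution that the model is meant to learn. A larger model can
describe more of that distribution, but it also fits more sampling
noise, and the point of balance moves with the truth. An optimum
computed for one data distribution is therefore useful to a learner only
to the extent that it persists for others.

We study this question for $\epsilon$-PCA, a version of probabilistic
PCA \cite{TippingBishop} with fixed residual variance, introduced by Kim
\cite{Kim2026}. From $D$ samples of $P=\mathcal N(0,\Sigma)$ in $\R^N$
one forms the empirical covariance, keeps its $K$ leading eigenpairs,
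and assigns variance $\epsilon$ to all remaining directions. Call the
resulting Gaussian $Q_K$. Its generalization error (GE) is the mean of
$\KL(P\|Q_K)$ over datasets.

The main result of \cite{Kim2026} (Theorem~3 there, with Proposition~2)
concerns $\Sigma=I$ in the limit $N/D\to\alpha<1$. The limit of $\GE/N$
has its only interior local minimum at the cutoff
\begin{equation}
  \lambda^*_{\mathrm{cut}}=\epsilon ,
  \label{eq:rule}
\end{equation}
and this cutoff is globally optimal when $\epsilon$ is below a collapse
threshold $\epsilon_*(\alpha)<1$. The argument needs isotropy, which
removes the eigenvectors from the loss. It leaves two questions.
\begin{enumerate}
\item[(Q1)] What is the optimal cutoff for anisotropic data? This is
posed in \cite[Sec.~6]{Kim2026}, with the suggestion that spikes above
the BBP threshold \cite{BBP} move the cutoff upward.
\item[(Q2)] Does \eqref{eq:rule} give the best rank for an actual
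dataset, or only on average and to leading order in $N$?
\end{enumerate}

We answer both questions throughout the range
$\epsilon<\epsilon_*(\alpha)$, in units where the smallest eigenvalue of
$\Sigma$ is at least one. The closest other work is on eigenvalue
shrinkage. For finitely many spikes, optimal shrinkers were found by
Donoho, Gavish and Johnstone \cite{DGJ}, and optimal hard thresholds are
studied by Donoho and Feldman \cite{DF}. In both papers the bulk is set
to the true noise level. For general $\Sigma$, Ledoit and P\'ech\'e
\cite{LP} computed the limiting true variance along the empirical
eigenvectors, and rates of convergence were obtained in
\cite{LatimerRobinson,LinPan,DingLiYang}. These results express the
limiting loss of $\epsilon$-PCA through the solution of the
Marchenko--Pastur equation for a given population spectrum. They do not
locate its global minimum. Our contributions are as follows.

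\paragraph{(i) The exact optimal rank for every covariance.}
Let $K_\epsilon$ be the number of empirical eigenvalues above
$\epsilon$. For $\alpha\ne1$, $\epsilon<\epsilon_*(\alpha)$ and large
$N$, Theorem~\ref{thm:main} gives
\begin{equation}
  \inf_{\Sigma\succeq I}\;
  \Prob\big(K_\epsilon\text{ is the unique minimizer of }
            K\mapsto\KL(P\|Q_K)\big)\;\ge\;1-e^{-cN}.
  \label{eq:intro-main}
\end{equation}
No rule for choosing the rank, even one that uses $\Sigma$, improves the
GE by more than $e^{-cN}$. The statement fails for every
$\epsilon>\epsilon_*(\alpha)$, already on isotropic data. Thus isotropic
data are the least favourable case for \eqref{eq:rule}.

\paragraph{(ii) The phase structure for spiked covariances.}
By (i), spikes of any number and strength leave the cutoff at $\epsilon$
when $\epsilon<\epsilon_*(\alpha)$. The shift suggested in
\cite{Kim2026} therefore does not occur in this range. For finitely many
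spikes and $\epsilon_*(\alpha)<\epsilon\le1$, the cutoff jumps to a
point strictly above the bulk, given by a scalar equation
(Proposition~\ref{prop:spike}).

\paragraph{(iii) A comparison theorem for repelling charges.}
Given the eigenvectors, the empirical eigenvalues are close to the
equilibrium of a system of charges in which each charge feels its own
external field. Theorem~\ref{thm:comparison} bounds the cost of
retaining any lowest block of such an equilibrium, by comparison with
the equilibrium in a constant field. This deterministic inequality is
the reason why the isotropic threshold works for all $\Sigma$.

\medskip
Section~\ref{sec:prelim} collects notation and the classical facts that
we use. Section~\ref{sec:comparison} proves the comparison theorem.
Section~\ref{sec:epca} applies it to $\epsilon$-PCA and contains the
main result. Section~\ref{sec:it} restates that result in terms of code
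lengths, and Section~\ref{sec:discussion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Our $N$ and $K$ are the $N_V$ and $N_K$ of \cite{Kim2026}. We fix a
sequence $D=D(N)$ with $N/D\to\alpha\in(0,\infty)\setminus\{1\}$ and put
\[
  n=\min(N,D),\qquad
  \nu=\frac{|N-D|-1}{D}\;\longrightarrow\;\bar\nu=|1-\alpha|>0 .
\]
We always take $N$ large enough that $\nu>0$. How large $N$ must be in a
statement may depend on the sequence $D(N)$ and on parameters declared
fixed, but never on $\Sigma$. The Marchenko--Pastur (MP) law \cite{MP}
has density
\[
  \pMP(t)=\frac{\sqrt{(\lambda_+-t)_+(t-\lambda_-)_+}}{2\pi\alpha t},
  \qquad \lambda_\pm=(1\pm\sqrt\alpha)^2,
\]
together with an atom at zero if $\alpha>1$.

We use the following elementary inequality three times. If $A\le0$ to
the left of $t_0$, $A\ge0$ to the right of $t_0$, and $\chi$ is
non-increasing, then $A\cdot(\chi-\chi(t_0))\le0$, and so
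\begin{equation}
  \int A\,\chi\;\le\;\chi(t_0)\int A .
  \label{eq:sign}
\end{equation}
The inequality is reversed if $\chi$ is non-decreasing.

\subsection{The collapse threshold}

For $0<\epsilon\le1$ let
\[
  f(t)=\frac1t+\log t,\qquad
  \phi_\epsilon(t)=\big(f(t)-f(\epsilon)\big)\,\mathbf 1\{t>\epsilon\}.
\]
The function $\phi_\epsilon$ is Lipschitz, non-increasing on $[0,1]$ and
increasing on $[1,\infty)$. It is negative on
$(\epsilon,\tilde\epsilon)$ and positive on $(\tilde\epsilon,\infty)$,
where $\tilde\epsilon\ge1$ solves $f(\tilde\epsilon)=f(\epsilon)$. For
$\epsilon<\epsilon'\le1$,
\begin{equation}
  \phi_{\epsilon'}(t)-\phi_\epsilon(t)
  =f(\epsilon)-f(\min(t,\epsilon'))>0
  \qquad(t>\epsilon),
  \label{eq:phimono}
\end{equation}
and the difference vanishes for $t\le\epsilon$. Hence
$\int\phi_\epsilon\,\pMP$ is continuous and strictly increasing in
$\epsilon$. It tends to $-\infty$ as $\epsilon\to0$ and is positive at
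$\epsilon=1$. We define $\epsilon_*=\epsilon_*(\alpha)\in(0,1)$ by
\begin{equation}
  \int\phi_{\epsilon_*}(t)\,\pMP(t)\,dt=0 .
  \label{eq:epsstar}
\end{equation}
For $\alpha<1$ this is the collapse threshold of
\cite[Prop.~2]{Kim2026}.

\subsection{Wishart matrices}

Let $Z$ be a $D\times N$ standard Gaussian matrix, let $W=Z^\top Z/D$,
and let $S=\Sigma^{1/2}W\Sigma^{1/2}$ be the empirical covariance. Write
its non-zero eigenvalues in \emph{increasing} order,
$0<\lambda_1<\dots<\lambda_n$, with unit eigenvectors
$U=(u_1,\dots,u_n)$ given independent random signs. Set
\[
  a_i=u_i^\top\Sigma u_i,\qquad b_i=u_i^\top\Sigma^{-1}u_i .
\]
By Cauchy--Schwarz, $a_ib_i\ge1$. If $\Sigma\succeq I$, then $b_i\le1$.

The Jacobian of the singular value decomposition \cite{Muirhead,Uhlig}
shows that $(\lambda,U)$ has density proportional to
\begin{equation}
  \exp\Big(-\frac D2\sum_ib_i\lambda_i\Big)
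  \prod_i\lambda_i^{D\nu/2}\prod_{i<j}(\lambda_j-\lambda_i)
  \label{eq:density}
\end{equation}
with respect to Lebesgue measure times the uniform measure on
orthonormal $n$-frames. We also use that, with probability at least
$1-2e^{-t^2/2}$, the $n$ singular values of $Z$ lie in
\begin{equation}
  \big[\,|\sqrt D-\sqrt N|-t,\ \sqrt D+\sqrt N+t\,\big]
  \label{eq:DS}
\end{equation}
\cite[Thm.~II.13]{DS}.

\subsection{Equilibrium configurations and Laguerre zeros}
\label{sec:laguerre}

A \emph{configuration} is a vector $0<x_1<\dots<x_m$. For a vector of
fields $p\in(0,\infty)^m$, its energy is
\[
  \mathcal E_p(x)=\sum_ip_ix_i-\nu\sum_i\log x_i
  -\frac2D\sum_{i<j}\log(x_j-x_i).
\]
The energy is strictly convex, and it diverges at infinity and at the
boundary of the set of configurations. It therefore has a unique
critical point $x[p]$, characterized by
\begin{equation}
  p_i=B_i(x):=\frac{\nu}{x_i}+\frac2D\sum_{j\ne i}\frac1{x_i-x_j},
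  \qquad i=1,\dots,m.
  \label{eq:equil}
\end{equation}
The values of $\nu$ and $D$ do not change with $m$.

By Stieltjes' electrostatic characterization \cite[\S6.7]{Szego}, the
configuration $s=x[(1,\dots,1)]$ consists of the zeros of the Laguerre
polynomial $t\mapsto L_m^{(D\nu-1)}(Dt)$. For $\tau>0$, let $\mu_\tau$
be the probability measure on $(0,\infty)$ with density proportional to
\begin{equation}
  \sqrt{\big(4\tau-(w-\bar\nu/w)^2\big)_+}\,,
  \label{eq:mutau}
\end{equation}
and let $\mu_0$ be the point mass at $\sqrt{\bar\nu}$. We need the
following fact. \emph{If $m/D\to\tau\ge0$, then the empirical measure of
$\sqrt{s_1},\dots,\sqrt{s_m}$ converges weakly to $\mu_\tau$, and
$\sqrt{s_m}$ converges to the upper end
$\sqrt\tau+\sqrt{\tau+\bar\nu}$ of its support.} The weak limit for
$\tau>0$ is classical \cite{DetteStudden,KVA}. The upper bound on $s_m$
and the case $\tau=0$ follow from Gershgorin's theorem, since the $Ds_i$
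are the eigenvalues of the Jacobi matrix with diagonal entries $2k+D\nu$
($0\le k<m$) and off-diagonal entries $\sqrt{k(k+D\nu-1)}$
($1\le k<m$).

At $\tau_0=\min(1,\alpha)=\lim n/D$, the image of $\mu_{\tau_0}$ under
$w\mapsto w^2$ has density proportional to $\pMP$.

\section{Comparison of equilibrium configurations}
\label{sec:comparison}

\subsection{Statement}

For $t>0$ and $0<b\le1$ define
\begin{equation}
  G_\epsilon(t,b)=\phi_\epsilon(t)
  -\Big(\frac1b-1\Big)\Big(\frac1\epsilon-\frac1t\Big)_+ .
  \label{eq:G}
\end{equation}
In Section~\ref{sec:epca}, $G_\epsilon(\lambda_i,b_i)$ will bound twice
the cost of retaining an eigenvalue $\lambda_i>\epsilon$. In this
section $b$ is an arbitrary vector and nothing is random.

\begin{theorem}[Comparison theorem]
\label{thm:comparison}
Fix $0<\epsilon<\epsilon_*$ and $M\ge1$. There are $C,\eta_0>0$ such
that the following holds for large $N$ and all $0<\eta\le\eta_0$. Let
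$b\in(0,1]^n$, $x=x[b]$ and $m\le n$. Suppose that for all $i,j\le m$,
\begin{equation}
  x_i\le M,\qquad b_ix_i\le\lambda_++\eta,\qquad
  x_j\ge x_i+\eta\ \Longrightarrow\ b_j\le b_i+\eta .
  \label{eq:hyp}
\end{equation}
Then
\begin{equation}
  \sum_{i\le m}G_\epsilon(x_i,b_i)\;\le\;
  C\eta\;\#\{i\le m:x_i>\epsilon\}.
  \label{eq:comparison}
\end{equation}
\end{theorem}

The error is proportional to the number of terms that contribute, which
may be much smaller than $N$. This will let us identify the optimal rank
exactly.

For the proof, we freeze the force that the upper $n-m$ charges exert on
each of the lower $m$, and then raise every $b_i$ to one. The new
equilibrium $y$ is a contraction of the Laguerre zeros
(Lemma~\ref{lem:contraction}), which forces
$\sum\phi_\epsilon(y_i)\le0$ (Lemma~\ref{lem:cost}). The cost of moving
back from $y$ to $x$ is covered by the second term of \eqref{eq:G}
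(Lemma~\ref{lem:budget}).

\subsection{Monotonicity and contraction}

\begin{lemma}[Monotonicity]
\label{lem:mono}
For configurations $x,y$ of the same size and non-decreasing $h$,
\begin{align}
  \sum_ih(x_i/y_i)\,\big[x_iB_i(x)-y_iB_i(y)\big]&\le0,
  \label{eq:M1}\\
  \sum_ih(x_i-y_i)\,\big[B_i(x)-B_i(y)+\nu(1/y_i-1/x_i)\big]&\le0 .
  \label{eq:M2}
\end{align}
Moreover, $p\le p'$ implies $x[p]\ge x[p']$, both coordinatewise.
\end{lemma}

\begin{proof}
We have
$x_iB_i(x)=\nu+\frac{m-1}D+\frac1D\sum_{j\ne i}\frac{x_i+x_j}{x_i-x_j}$.
A pair $i<j$ therefore contributes
\[
  \frac1D\,\big[h(x_j/y_j)-h(x_i/y_i)\big]
  \Big[\frac{x_j/x_i+1}{x_j/x_i-1}-\frac{y_j/y_i+1}{y_j/y_i-1}\Big]
\]
to \eqref{eq:M1}. This is non-positive, because $(t+1)/(t-1)$ decreases
for $t>1$, and $x_j/y_j>x_i/y_i$ exactly when $x_j/x_i>y_j/y_i$. The
same pair contributes
\[
  \frac2D\,\big[h(x_j-y_j)-h(x_i-y_i)\big]
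  \Big[\frac1{x_j-x_i}-\frac1{y_j-y_i}\Big]\le0
\]
to \eqref{eq:M2}. Finally, take $x=x[p]$, $y=x[p']$ and
$h=-\mathbf 1_{(0,1)}$ in \eqref{eq:M1}. This gives
$\sum_{i:x_i<y_i}(p_ix_i-p_i'y_i)\ge0$. Every term of this sum would be
negative, so the sum is empty.
\end{proof}

Call $T:[0,\infty)\to[0,\infty)$ a \emph{contraction} if it is
non-decreasing and $1$-Lipschitz with $T(0)=0$. The next lemma is a
discrete relative of Caffarelli's contraction theorem \cite{Caffarelli}
and of its version for the semicircle law \cite{Diez}. Like Caffarelli,
we use a maximum principle.

\begin{lemma}[Contraction]
\label{lem:contraction}
Let $1\le p_1\le\dots\le p_m$ and $y=x[p]$. Then
$\sqrt{y_i}=T(\sqrt{s_i})$ for some contraction $T$.
\end{lemma}

\begin{proof}
Put $v_i=\sqrt{y_i}$ and $w_i=\sqrt{s_i}$. Lemma~\ref{lem:mono} gives
$v\le w$. By linear interpolation, it suffices to show that
$v_{i+1}-v_i\le w_{i+1}-w_i$ for all $i<m$. Equation \eqref{eq:equil}
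reads
\[
  p_iv_i=\frac\nu{v_i}
  +\frac1D\sum_{j\ne i}\Big(\frac1{v_i-v_j}+\frac1{v_i+v_j}\Big).
\]
Subtracting consecutive equations gives
\[
  \frac{p_{i+1}v_{i+1}-p_iv_i}{v_{i+1}-v_i}
  =\frac{2}{D(v_{i+1}-v_i)^2}-\frac\nu{v_iv_{i+1}}
   -\frac1D\sum_{j\ne i,i+1}\sum_\pm
    \frac1{(v_{i+1}\pm v_j)(v_i\pm v_j)} .
\]
Denote the right side by $R_i(v)$, and note that all its denominators
are positive. The left side shows that $R_i(v)\ge1$ and $R_i(w)=1$.

Suppose that the largest ratio $\Lambda=(v_{i+1}-v_i)/(w_{i+1}-w_i)$
exceeds one, and let $i$ attain it. Then $v_k\le\Lambda w_k$ and
$|v_k\pm v_j|\le\Lambda|w_k\pm w_j|$ for all $j,k$. Comparing term by
term gives $R_i(v)\le\Lambda^{-2}R_i(w)<1$, a contradiction.
\end{proof}

\subsection{The cost of a contracted configuration}

\begin{lemma}
\label{lem:cost}
Fix $0<\epsilon<\epsilon_*$. For large $N$, every $m\le n$ and every $y$
as in Lemma~\ref{lem:contraction} satisfy
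$\sum_i\phi_\epsilon(y_i)\le0$.
\end{lemma}

\begin{proof}
Let $\Phi(w)=\phi_{\epsilon_*}(w^2)$.

\emph{Step 1: $\int\Phi\,d\mu_\tau\le0$ for $0\le\tau\le\tau_0$.}
For $\tau>0$, substituting $w=\sqrt{\bar\nu}\,e^{\pm t}$ in
\eqref{eq:mutau} shows that the integral is a positive multiple of
\[
  \int_0^\infty A(t)\sqrt{(\tau-\bar\nu\sinh^2t)_+}\;dt,\qquad
  A(t)=e^{t}\phi_{\epsilon_*}(\bar\nu e^{2t})
      +e^{-t}\phi_{\epsilon_*}(\bar\nu e^{-2t}).
\]
A direct calculation gives
\[
  A(t)=
  \begin{cases}
    2\cosh t\,\big[f(\bar\nu)+2t\tanh t-f(\epsilon_*)\big],
      &\bar\nu e^{-2t}\ge\epsilon_*,\\[2pt]
    e^t\phi_{\epsilon_*}(\bar\nu e^{2t}),
      &\bar\nu e^{-2t}\le\epsilon_* .
  \end{cases}
\]
On each of these two closed ranges, $A$ stays positive once it is
positive. The same is then true on $[0,\infty)$. At $\tau=\tau_0$ the
integral vanishes by \eqref{eq:epsstar}. For $\tau<\tau_0$, the square
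root is multiplied by a non-increasing function of $t$, so
\eqref{eq:sign} makes the integral non-positive. The case $\tau=0$
follows by letting $\tau\downarrow0$.

\emph{Step 2: $\int\Phi\circ T\,d\mu_\tau\le0$ for every contraction
$T$.} This is a comparison in the hazard rate order \cite{Shaked}. Let
$\bar\mu(v)=\mu_\tau((v,\infty))$. Since $(w-\bar\nu/w)^2$ is convex on
$(0,\infty)$, the density \eqref{eq:mutau} is log-concave, and hence so
is $\bar\mu$. The latter also holds for $\tau=0$. Thus
$\bar\mu(v+h)/\bar\mu(v)$, with $0/0=0$, is non-increasing in both $v$
and $h\ge0$.

Let $R(v)=\sup\{w:T(w)\le v\}$, possibly infinite. As $T$ is a
contraction, $R(v)-v$ is non-negative and non-decreasing. Therefore
$\chi(v)=\bar\mu(R(v))/\bar\mu(v)$ is non-increasing. We have
$\Phi(0)=0$, $\Phi'\le0$ on $(0,1)$ and $\Phi'\ge0$ on $(1,\infty)$. By
\eqref{eq:sign} and Step~1,
\[
  \int\Phi\circ T\,d\mu_\tau=\int_0^\infty\Phi'\,\bar\mu\,\chi
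  \le\chi(1)\int_0^\infty\Phi'\,\bar\mu
  =\chi(1)\int\Phi\,d\mu_\tau\le0 .
\]

\emph{Step 3: finite $N$.} Suppose that $\sum_i\phi_\epsilon(y_i)>0$ for
some choice of $m$ and $y$, for infinitely many $N$. Pass to a
subsequence along which $m/D\to\tau\in[0,\tau_0]$ and the contractions
of Lemma~\ref{lem:contraction} converge locally uniformly to a
contraction $T$. By Section~\ref{sec:laguerre},
$\int\phi_\epsilon(T^2)\,d\mu_\tau\ge0$. A positive sum requires
$y_m>1$, so $T\ge1$ at the upper end of the support of $\mu_\tau$. Hence
$\mu_\tau\{T^2>\epsilon\}>0$, and \eqref{eq:phimono} gives
$\int\Phi\circ T\,d\mu_\tau>0$. This contradicts Step~2.
\end{proof}

\subsection{A majorant for the slope of the cost}

Inequalities \eqref{eq:M1} and \eqref{eq:M2} control increments of $t$
and of $-\nu/t$. We bound the slope of $\phi_\epsilon$ by a combination
of their slopes. Put $c_2=0$ if $\alpha\le2$ and $c_2=1/3$ if
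$\alpha>2$, and let
\[
  c_1=\frac1{4(1+c_2\nu)},\qquad
  r(t)=\max_{0<u\le t}\frac{(u-1)_+}{c_1u^2+c_2\nu}.
\]
The function $r$ vanishes on $(0,1]$ and is Lipschitz with
$0\le r'\le1/c_1$. Also $r\le1$, because $c_1u^2-u+1+c_2\nu$ has zero
discriminant. Since $\phi_\epsilon'(u)\le(u-1)_+/u^2$, integration gives
\begin{equation}
  \phi_\epsilon(x)-\phi_\epsilon(y)\le
  r(x)\Big[c_1(x-y)+c_2\nu\Big(\frac1y-\frac1x\Big)\Big]
  \qquad(0<y\le x).
  \label{eq:slope}
\end{equation}

\begin{lemma}
\label{lem:budget}
Fix $0<\epsilon<\epsilon_*$. There is $\eta_0>0$ such that, for large
$N$,
\[
  b\,r(t)\,(c_1t+c_2)\le\Big(\frac1\epsilon-\frac1t\Big)_+
  \qquad\text{whenever }0<b\le1,\quad 0<bt\le\lambda_++\eta_0 .
\]
\end{lemma}

\begin{proof}
Let $\beta=1/\epsilon_*-1$. We first show that
\begin{equation}
  \beta\ge\min\Big(\frac23,\ \frac4{11}\log\lambda_+\Big).
  \label{eq:beta}
\end{equation}
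In \eqref{eq:epsstar} put $t=\epsilon_*e^z$, where
$0<z<\ell:=\log(\lambda_+/\epsilon_*)$. Then
$\phi_{\epsilon_*}(t)=\psi(z)-\beta\psi'(z)$ with
$\psi(z)=z-1+e^{-z}$. Moreover
$\pMP(t)\,dt=\chi(z)\sqrt{\ell-z}\,dz$ with $\chi$ non-decreasing,
because both $(t-\lambda_-)_+$ and $(\lambda_+-t)/\log(\lambda_+/t)$ are
non-decreasing in $t$. The integral \eqref{eq:epsstar} vanishes, so
$\phi_{\epsilon_*}$ changes sign inside $(\lambda_-,\lambda_+)$, where
$\chi>0$. The reversed form of \eqref{eq:sign} and an integration by
parts now give
\[
  \int_0^\ell\psi\,\sqrt{\ell-z}\,dz
  \le\beta\int_0^\ell\psi'\,\sqrt{\ell-z}\,dz
  =\frac\beta2\int_0^\ell\frac{\psi}{\sqrt{\ell-z}}\,dz .
\]
So $\beta/2$ is at least the mean of $\ell-z$ under the weight
$\psi(z)(\ell-z)^{-1/2}$. The ratio
$\psi(z)/z^2=\int_0^1(1-u)e^{-uz}\,du$ decreases in $z$. By Chebyshev's
correlation inequality, that mean is at least the mean of $\ell-z$ under
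the weight $z^2(\ell-z)^{-1/2}$, which is $\ell/7$. Hence
\[
  \beta\ge\tfrac27\big(\log\lambda_++\log(1+\beta)\big).
\]
If $\beta\le2/3$, then $\log(1+\beta)\ge2\beta/(2+\beta)\ge3\beta/4$,
and so $\beta\ge\frac4{11}\log\lambda_+$. This proves \eqref{eq:beta}.
We note that $\alpha=2$ corresponds to $\lambda_+=3+2\sqrt2$, and that
$\frac4{11}\log(3+2\sqrt2)>0.64$.

The lemma is trivial for $t\le1$. For $t>1$ let
$\Xi=b\,r(t)(c_1t+c_2)+1/t$. As $1+\beta<1/\epsilon$, it suffices to
show that $\Xi\le1+\beta+\eta_0+o(1)$ uniformly in $b$ and $t$.

Suppose $\alpha\le2$. For $t\le2$ we have $r(t)=4(t-1)/t^2$, so
$\Xi\le1$. For $t\ge2$,
\[
  \Xi-\eta_0\le\tfrac14\min(t,\lambda_+)+1/t .
\]
This is at most $1$ if $\lambda_+\le2$, and at most
$\lambda_+/4+1/\lambda_+$ otherwise. The convex function
$\lambda/4+1/\lambda-1$ vanishes at $2$ and is less than $0.63$ at
$3+2\sqrt2$. Between these points it therefore lies below both $2/3$ and
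the concave function $\frac4{11}\log\lambda$. Now apply \eqref{eq:beta}.

Suppose $\alpha>2$, so that $\beta>0.64$. Here
$c_1\to\bar c_1=3/(4\alpha+8)<3/16$, and
\[
  \Xi-\eta_0\le\bar c_1\min(t,\lambda_+)+\tfrac13+1/t+o(1).
\]
The main term is largest at $t=1$ or at $t=\lambda_+$. At $t=1$ it is
less than $1.53$. By Cauchy--Schwarz, $\lambda_+\le\frac32(\alpha+2)$,
so at $t=\lambda_+$ it is at most
$\frac98+\frac13+(3-2\sqrt2)<1.63$.
\end{proof}

\subsection{Proof of the comparison theorem}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Take $\eta_0<1-\epsilon$ as in Lemma~\ref{lem:budget}. For $i\le m$ put
\[
  k_i=\frac2D\sum_{j>m}\frac1{x_j-x_i},
\]
so that $0\le k_1\le\dots\le k_m$. From now on all indices and vectors
are restricted to $\{1,\dots,m\}$. By \eqref{eq:equil}, $x=x[b+k]$.
Define $y=x[1+k]$. Lemmas~\ref{lem:mono} and~\ref{lem:cost} give
\begin{equation}
  y\le x,\qquad\sum_i\phi_\epsilon(y_i)\le0 .
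  \label{eq:y}
\end{equation}
Introduce the non-negative numbers
\[
  d_i=1-b_i,\qquad \xi_i=1-y_i/x_i,\qquad
  \zeta_i=\nu(1/y_i-1/x_i).
\]
For $t\ge1$ let $\mathcal I=\{i:x_i>t\}$ and
$\mathcal J=\{i:t-\eta<x_i\le t\}$. We claim that
\begin{equation}
  \sum_{i\in\mathcal I}x_i(\xi_i-d_i)
  \le M\big(\eta|\mathcal I|+|\mathcal J|\big),\qquad
  \sum_{i\in\mathcal I}(\zeta_i-d_i)\le\eta|\mathcal I|+|\mathcal J| .
  \label{eq:tails}
\end{equation}
We may assume that $\mathcal I$ is not empty. Let
$\delta=\max\{d_i:x_i\le t-\eta\}$, with $\delta=0$ if there is no such
$i$. Then $d_i\le\delta$ outside $\mathcal I\cup\mathcal J$, and
$d_i\ge\delta-\eta$ on $\mathcal I$ by \eqref{eq:hyp}.

For the first inequality take $E=\{i:\xi_i>\delta\}$. Its indicator is a
non-decreasing function of $x_i/y_i$, so \eqref{eq:M1} gives
\[
  \sum_Ex_i(\xi_i-d_i)=\sum_E(b_ix_i-y_i)
  \le\sum_E\big[(b_i+k_i)x_i-(1+k_i)y_i\big]\le0 .
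\]
On $\mathcal I\setminus E$ we have $\xi_i-d_i\le\eta$. On
$E\setminus\mathcal I$ we have $\xi_i-d_i\ge0$ unless $i\in\mathcal J$,
in which case $\xi_i-d_i\ge-1$. The inequality follows from
$\sum_{\mathcal I}=\sum_E+\sum_{\mathcal I\setminus E}
-\sum_{E\setminus\mathcal I}$.

For the second inequality let $i_0=\min\mathcal I$ and take
$E=\{i:\nu(x_i-y_i)>\delta x_{i_0}y_{i_0}\}$. Since
$B_i(x)-B_i(y)=-d_i$, inequality \eqref{eq:M2} gives
$\sum_E(\zeta_i-d_i)\le0$. Now $\zeta_i=\nu(x_i-y_i)/(x_iy_i)$, and
$x_iy_i$ increases with $i$. Hence $\zeta_i\le\delta$ on
$\mathcal I\setminus E$ and $\zeta_i\ge\delta$ on
$E\setminus\mathcal I$. The same splitting of the sum completes the
proof of \eqref{eq:tails}.

Add the two inequalities \eqref{eq:tails} with weights $c_1$ and $c_2$,
and integrate against $r'(t)\,dt$ over $t\ge1$. Each index belongs to
$\mathcal J$ for a set of $t$ of length at most $\eta$, and only indices
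with $x_i>1-\eta>\epsilon$ ever belong to $\mathcal I\cup\mathcal J$.
Thus
\[
  \sum_ir(x_i)\big[c_1x_i(\xi_i-d_i)+c_2(\zeta_i-d_i)\big]
  \le(c_1M+c_2)\Big(1+\frac1{c_1}\Big)\eta\;\#\{i:x_i>\epsilon\}.
\]
Combining this with \eqref{eq:slope} and \eqref{eq:y} yields
\[
  \sum_i\phi_\epsilon(x_i)\le\sum_ir(x_i)(c_1x_i+c_2)\,d_i
  +C\eta\;\#\{i:x_i>\epsilon\}.
\]
By Lemma~\ref{lem:budget}, the $i$-th term of the sum on the right is at
most $(1/b_i-1)(1/\epsilon-1/x_i)_+$. This proves
\eqref{eq:comparison}.
\end{proof}

\section{$\epsilon$-PCA with arbitrary covariance}
\label{sec:epca}

\subsection{Setup}

The trained model of rank $K\in\{0,\dots,n\}$ is
\[
  Q_K=\mathcal N\Big(0,\ \epsilon I
      +\sum_{i>n-K}(\lambda_i-\epsilon)\,u_iu_i^\top\Big).
\]
A rank above $n$ would give a singular model and infinite loss. Write
$\Loss(K)=\KL(P\|Q_K)$ and, for a possibly random rank $\hat K$,
$\GE(\hat K)=\E\,\Loss(\hat K)$. The formula for the divergence between
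Gaussians gives
\begin{equation}
  2\big(\Loss(K)-\Loss(0)\big)=\sum_{i>n-K}g_i,\qquad
  g_i=f(\lambda_i)-f(\epsilon)
      -(a_i-1)\Big(\frac1\epsilon-\frac1{\lambda_i}\Big).
  \label{eq:g}
\end{equation}
Equivalently, $g_i=f(\lambda_i/a_i)-f(\epsilon/a_i)$.

The loss is unchanged when $\Sigma$ and $\epsilon$ are multiplied by the
same constant. Assuming $\Sigma\succeq I$ therefore only fixes the unit
in which $\epsilon$ is measured. With this assumption and
$\epsilon\le1$, the inequalities $a_i\ge1/b_i\ge1$ give
\begin{equation}
  g_i\ge f(\lambda_i)-f(\epsilon)\quad\text{if }\lambda_i\le\epsilon,
  \qquad
  g_i\le G_\epsilon(\lambda_i,b_i)\quad\text{if }\lambda_i>\epsilon .
  \label{eq:gbounds}
\end{equation}
In particular, $g_i>0$ for $\lambda_i<\epsilon$ and $g_i<0$ for
$\epsilon<\lambda_i<\tilde\epsilon$. So the cutoff $\epsilon<1$ is
locally optimal for every dataset. The work lies in proving that it is
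globally optimal.

\subsection{The empirical spectrum as an equilibrium}

The next lemma connects the random spectrum with
Section~\ref{sec:comparison}. Part (b) uses an exchange argument of the
kind familiar from order-preserving covariance estimation \cite{Sheena}.
Part (c) uses Stein--Haff integration by parts \cite{Haff}. For
$\Sigma=I$, part (c) is an approximation of Wishart eigenvalues by
Laguerre zeros, as in \cite{DetteImhof}. The equation $b_i=B_i(x)$ is a
discrete form of the limit formula \cite[Thm.~1.5]{LP}.

\begin{lemma}
\label{lem:random}
Fix $0<\eta\le1$. There is $c>0$ such that, for large $N$ and every
positive definite $\Sigma$, the following hold for all $i,j\le n$ with
probability at least $1-e^{-cN}$:
\begin{enumerate}
\item[(a)] $\lambda_-/2\le b_i\lambda_i\le\lambda_++\eta$;
\item[(b)] $(\lambda_j-\lambda_i)(b_j-b_i)\le\eta^2$;
\item[(c)] $|\log(\lambda_i/x_i)|\le\eta$, where $x=x[b]$.
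\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix $S^{1/2}\Sigma^{-1}S^{1/2}$ has the same non-zero
eigenvalues as $W$. The vector $u_i$ lies in its range, and its
quadratic form at $u_i$ is $b_i\lambda_i$. So $b_i\lambda_i$ lies
between the extreme non-zero eigenvalues of $W$, and \eqref{eq:DS}
applies.

(b) Exchanging $u_i$ and $u_j$ preserves the uniform measure on frames
and multiplies the density \eqref{eq:density} by
$\exp\big(\frac D2(\lambda_j-\lambda_i)(b_j-b_i)\big)$. This factor
therefore has expectation one. By Markov's inequality and a union bound,
(b) fails with probability at most $n^2e^{-D\eta^2/2}$.

(c) Put $z_i=\log(\lambda_i/x_i)$, $\kappa=\lambda_-\eta/16$ and
$\omega=\kappa D/5$. Let $h$ be the continuous function that equals
$\sinh(\omega z)$ on $[-\eta,\eta]$ and is constant on each side of this
interval.

Given $U$, the vectors $b$ and $x$ are fixed, and $\lambda$ has density
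proportional to $e^{-D\mathcal E_b(\lambda)/2}$. This density vanishes
on the boundary of the set of configurations and decays exponentially.
Its Vandermonde factor cancels the poles of $\lambda_iB_i(\lambda)$.
Integration by parts in $\lambda_i$ therefore gives
\[
  \E\big[h(z_i)\,\lambda_i\,(b_i-B_i(\lambda))\,\big|\,U\big]
  =\frac2D\,\E\big[(h+h')(z_i)\,\big|\,U\big].
\]
Since $b_i=B_i(x)$,
\[
  \lambda_i(b_i-B_i(\lambda))
  =b_i\lambda_i(1-e^{-z_i})-\big[\lambda_iB_i(\lambda)-x_iB_i(x)\big].
\]
Sum over $i$, apply \eqref{eq:M1}, and average over $U$. The result is
\begin{equation}
  \E\sum_iV_i\le0,\qquad
  V_i=b_i\lambda_i\,h(z_i)(1-e^{-z_i})-\frac2D(h+h')(z_i).
  \label{eq:V}
\end{equation}
The first term of $V_i$ is non-negative. Hence, for large $N$,
$V_i\ge-\kappa e^{\omega\min(|z_i|,\eta)}$.

Let $\mathcal G$ be the event (a). If $\mathcal G$ holds and
$|z_i|\ge\eta/2$, then $|1-e^{-z_i}|\ge\eta/4$ and, for large $N$,
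$h'(z_i)\le2\omega|h(z_i)|$. In this case
\[
  V_i\ge\Big(2\kappa-\frac{2+4\omega}D\Big)|h(z_i)|
  \ge\kappa\,|h(z_i)| .
\]
Inserting these lower bounds into \eqref{eq:V} gives
\[
  \sinh(\omega\eta)\;
  \Prob\big(\mathcal G,\ \max_i|z_i|\ge\eta\big)
  \le ne^{\omega\eta/2}+ne^{\omega\eta}\,\Prob(\mathcal G^c).
\]
For large $N$ the probability on the left is thus at most
$3n\big(e^{-\omega\eta/2}+\Prob(\mathcal G^c)\big)$, which is
exponentially small.
\end{proof}

\subsection{The optimal cutoff}

Recall that $K_\epsilon=\#\{i:\lambda_i>\epsilon\}$. Let $\Delta(K)$ be
the set of indices retained by exactly one of $Q_K$ and
$Q_{K_\epsilon}$.

\begin{theorem}[Optimal cutoff for arbitrary covariance]
\label{thm:main}
Let $N/D\to\alpha\in(0,\infty)\setminus\{1\}$ and
$0<\epsilon<\epsilon_*(\alpha)$. There is $c=c(\alpha,\epsilon)>0$ such
that the following hold for large $N$ and every $\Sigma\succeq I$.
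\begin{enumerate}
\item[(a)] With probability at least $1-e^{-cN}$,
\begin{equation}
  \Loss(K)-\Loss(K_\epsilon)\;\ge\;
  c\sum_{i\in\Delta(K)}\min\big(|\lambda_i-\epsilon|,1\big)
  \qquad\text{for all }K .
  \label{eq:margin}
\end{equation}
In particular, with this probability $K_\epsilon$ is the unique optimal
rank, that is,
\[
  \boxed{\;\lambda^*_{\mathrm{cut}}=\epsilon\;}.
\]
\item[(b)] $\GE(K_\epsilon)\le\GE(\hat K)+e^{-cN}$ for every rank
$\hat K$, which may depend on the data and on $\Sigma$.
\end{enumerate}
Conversely, let $\epsilon>\epsilon_*(\alpha)$ and
$\Sigma=\max(1,\epsilon)\,I$. Then $(\Loss(K_\epsilon)-\Loss(0))/N$
converges in probability to a positive constant.
\end{theorem}

\begin{proof}
(a) If $K>K_\epsilon$, every $i\in\Delta(K)$ has
$\lambda_i\le\epsilon$. By \eqref{eq:gbounds} and the convexity of $f$
on $(0,1]$, $g_i\ge|f'(\epsilon)|(\epsilon-\lambda_i)$. This gives
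\eqref{eq:margin}.

If $K<K_\epsilon$, then \eqref{eq:g} and \eqref{eq:gbounds} give
\begin{equation}
  2\big(\Loss(K_\epsilon)-\Loss(K)\big)
  \le\sum_{i\le n-K}G_\epsilon(\lambda_i,b_i).
  \label{eq:window}
\end{equation}
We work on the event of Lemma~\ref{lem:random}, for an $\eta$ chosen
below in terms of $\alpha$ and $\epsilon$ only.

We first deal with the large eigenvalues. For $\lambda_i>\epsilon$,
\begin{equation}
  G_\epsilon(\lambda_i,b_i)
  =\log\frac{\lambda_i}\epsilon
   -\frac{\lambda_i/\epsilon-1}{b_i\lambda_i}.
  \label{eq:Gform}
\end{equation}
Since $b_i\lambda_i\le\lambda_++1$, there is $M=M(\alpha,\epsilon)\ge1$
such that $G_\epsilon(\lambda_i,b_i)\le-1$ whenever $\lambda_i>M$.

Let $m$ be the number of $i\le n-K$ with $\lambda_i\le M$. For $i\le m$,
Lemma~\ref{lem:random}(c) gives $|x_i-\lambda_i|\le2M\eta$. Put
$\eta'=(4M+1)\eta$. Then $x_i\le3M$ and $b_ix_i\le\lambda_++\eta'$. If
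$i,j\le m$ and $x_j\ge x_i+\eta'$, then $\lambda_j-\lambda_i\ge\eta$, so
$b_j-b_i\le\eta$ by Lemma~\ref{lem:random}(b). We may therefore apply
Theorem~\ref{thm:comparison}, for small $\eta$, with the parameters
$\epsilon'=(\epsilon+\epsilon_*)/2$, $3M$ and $\eta'$:
\begin{equation}
  \sum_{i\le m}G_{\epsilon'}(x_i,b_i)
  \le C\eta'\;\#\{i\le m:x_i>\epsilon'\}.
  \label{eq:applied}
\end{equation}

The gap between $\epsilon$ and $\epsilon'$ absorbs the errors. Let
$\gamma=(f(\epsilon)-f(\epsilon'))/3>0$ and
$\gamma'=|f'((1+\epsilon')/2)|>0$. Choose $\eta$ so small that
$C\eta'\le\gamma$ and that $|x_i-\lambda_i|\le2M\eta$ has the following
two consequences.
\begin{itemize}
\item If $x_i>\epsilon'$, then $\lambda_i>\epsilon$,
$f(\lambda_i)\le f(x_i)+\gamma$, and
$1/\epsilon-1/\lambda_i\ge1/\epsilon'-1/x_i$. Hence
$G_\epsilon(\lambda_i,b_i)\le G_{\epsilon'}(x_i,b_i)-2\gamma$.
\item If $x_i\le\epsilon'$, then $\lambda_i\le(1+\epsilon')/2$. Hence
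$G_\epsilon(\lambda_i,b_i)\le\phi_\epsilon(\lambda_i)
\le-\gamma'(\lambda_i-\epsilon)_+$, while $G_{\epsilon'}(x_i,b_i)=0$.
\end{itemize}
Together with \eqref{eq:applied}, these bounds show that the right side
of \eqref{eq:window} is at most
\[
  -\gamma\,\#\{i\le m:x_i>\epsilon'\}
  \;-\;\gamma'\!\!\sum_{i\le m:\,x_i\le\epsilon'}\!\!(\lambda_i-\epsilon)_+
  \;-\;(n-K-m).
\]
Every index of $\Delta(K)$ appears in one of the three terms, so
\eqref{eq:margin} follows. The minimizer is unique because almost surely
no eigenvalue equals $\epsilon$.

(b) The proof of Lemma~\ref{lem:random}(a) shows that
$b_i\lambda_i\le\|W\|$ always holds. Maximizing \eqref{eq:Gform} over
$\lambda_i>\epsilon$ then gives $g_i\le\log_+\|W\|$ for these $i$. Ranks
above $K_\epsilon$ never lower the loss, so
\[
  0\le\Loss(K_\epsilon)-\min_K\Loss(K)\le\frac n2\log_+\|W\| .
\]
The middle quantity vanishes on the event in (a), and
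$\E\log_+^2\|W\|\le\E\tr W=N$. Cauchy--Schwarz proves (b), after
decreasing $c$.

For the converse, scaling reduces the case $\epsilon>1$ to
$\epsilon=1$, so let $\Sigma=I$ and $\epsilon_*<\epsilon\le1$. By
\eqref{eq:g}, \eqref{eq:DS} and the MP law,
\[
  \frac2N\big(\Loss(K_\epsilon)-\Loss(0)\big)
  =\frac1N\sum_i\phi_\epsilon(\lambda_i)
  \longrightarrow\int\phi_\epsilon\,\pMP>0 .\qedhere
\]
\end{proof}

\begin{remark}[The directions cannot be treated one at a time]
The bounds $a_i\ge1$ and $\lambda_i/a_i\le\|W\|$ show that every
retained direction has $g_i<0$, with high probability, if
$\tilde\epsilon>\lambda_+$. This condition always fails for $\epsilon$
near $\epsilon_*$, by \eqref{eq:epsstar}. In that range a positive
fraction of the retained directions increase the loss, even for
$\Sigma=I$. Theorem~\ref{thm:main} says that the useful directions below
them always compensate, wherever the spectrum is cut.
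\end{remark}

In \cite{Kim2026} the rank is fixed before the data are seen. For this
formulation, assume that $I\preceq\Sigma\preceq C_0I$ for a constant
$C_0$ and that the spectral distribution of $\Sigma$ converges. The
spectral distribution of $S$ then converges almost surely to a law $F$
with no atom in $(0,\infty)$ (see \cite{MP} and \cite[\S1.1]{LP}).

\begin{corollary}[Optimal deterministic rank]
\label{cor:fixed}
Under these assumptions, if $0<\epsilon<\epsilon_*(\alpha)$, every
minimizer $K^*$ of $\GE(K)$ over deterministic ranks satisfies
\[
  K^*/N\longrightarrow F\big((\epsilon,\infty)\big).
\]
\end{corollary}

For $\Sigma=I$ and $\alpha<1$ this is the formula for the optimal rank
in \cite{Kim2026}.

\begin{proof}
Let $\rho=F((\epsilon,\infty))$, so that $K_\epsilon/N\to\rho$. Each
$\lambda_i$ lies between the $i$-th non-zero eigenvalue of $W$ and $C_0$
times that eigenvalue, and $|g_i|\le C(1+\lambda_i+1/\lambda_i)$. By
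\eqref{eq:DS}, $\max_i|g_i|$ is bounded with probability tending to one.
Also $N^{-1}\sum_i|g_i|$ is bounded in $L^2$, because the sum of the
reciprocals of the non-zero eigenvalues of $W$ is the trace of an
inverse Wishart matrix, whose $n$ diagonal entries are each distributed
as $D/\chi^2_{|N-D|+1}$.

It follows that $K_0=\min(n,\lfloor\rho N\rfloor)$ satisfies
$\GE(K_0)=\GE(K_\epsilon)+o(N)$. Suppose that
$|K^*/N-\rho|\ge\delta>0$ along a subsequence. As $F$ has no atom at
$\epsilon$, the right side of \eqref{eq:margin} at $K=K^*$ is then at
least $c'N$ with probability tending to one, for some $c'>0$. By the
$L^2$ bound, $\GE(K^*)\ge\GE(K_\epsilon)+c'N-o(N)$. This exceeds
$\GE(K_0)$ for large $N$, a contradiction.
\end{proof}

\subsection{Phase structure for spiked covariances}

Let $\Sigma=I+\sum_{j\le q}\theta_jv_jv_j^\top$, with orthonormal $v_j$
and fixed $\theta_1>\dots>\theta_q>0$. Put $\theta_j=0$ for $j>q$, and
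for $\theta\ge\sqrt\alpha$ let
\[
  \lambda(\theta)=(1+\theta)(1+\alpha/\theta),\qquad
  a(\theta)=\frac{1+\theta}{1+\alpha/\theta}.
\]
We use the following consequence of
\cite[Thms.~2.3, 2.16 and~2.17]{BKYY} and the MP law. For each fixed
$j$, the $j$-th largest eigenvalue of $S$ converges in probability to
$\lambda(\theta)$, and the value of $u^\top\Sigma u$ at its eigenvector
converges in probability to $a(\theta)$, where
$\theta=\max(\theta_j,\sqrt\alpha)$. The corresponding cost $g_i$ in
\eqref{eq:g} therefore converges to
\[
  \Gamma(\theta)=f\big((1+\alpha/\theta)^2\big)
  -f\big(\epsilon/a(\theta)\big).
\]
Evaluating a loss one outlier at a time in this way follows
\cite{DGJ,DF}. We must also rule out retaining part of the bulk.

\begin{proposition}[Two regimes for the cutoff]
\label{prop:spike}
With probability tending to one, the minimizer of $\Loss$ is unique and
is given as follows.
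\begin{enumerate}
\item[(R1)] (\textbf{cutoff at the floor}) If
$0<\epsilon<\epsilon_*(\alpha)$, it is $K_\epsilon$.
\item[(R2)] (\textbf{collapse of the bulk}) If
$\epsilon_*(\alpha)<\epsilon\le1$, it is $\#\{j:\theta_j>\theta_*\}$.
Here $\theta_*>\sqrt\alpha$ is the unique zero of $\Gamma$, and we
assume that no $\theta_j$ equals $\theta_*$. The cutoff is thus
$\lambda(\theta_*)>\lambda_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
(R1) is a case of Theorem~\ref{thm:main}. In (R2) we have
$\int\phi_\epsilon\,\pMP>0$, which forces
$\Gamma(\sqrt\alpha)=\phi_\epsilon(\lambda_+)>0$. As $\theta$ increases,
$(1+\alpha/\theta)^2$ decreases to $1$ and $\epsilon/a(\theta)\le1$
decreases to $0$. So $\Gamma$ decreases strictly to $-\infty$ and has a
unique zero.

Ranks above $K_\epsilon$ are excluded by \eqref{eq:gbounds}. For
$K\le K_\epsilon$, let $\Psi_K$ be the sum of $\phi_\epsilon$ over the
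$K$ largest eigenvalues. Since $\sum_i(a_i-1)\le\tr(\Sigma-I)$, equation
\eqref{eq:g} gives
\[
  2\big(\Loss(K)-\Loss(0)\big)\ge\Psi_K-\Theta,\qquad
  \Theta=\frac1\epsilon\sum_j\theta_j .
\]
Fix $K_1>q$ with $K_1\phi_\epsilon(\lambda_+)>\Theta$. The increments of
$\Psi_K$ are first positive and then non-positive, so its minimum over
$K_1\le K\le K_\epsilon$ is attained at an endpoint. In probability,
$\Psi_{K_1}\ge K_1\phi_\epsilon(\lambda_+)-o(1)$ and
$\Psi_{K_\epsilon}/N\to\int\phi_\epsilon\,\pMP>0$, as finitely many
spikes do not alter the MP limit. With probability tending to one, all
these ranks are therefore worse than rank zero. For the finitely many
$K<K_1$,
\[
  2\big(\Loss(K)-\Loss(0)\big)\longrightarrow
  \sum_{j\le K}\Gamma\big(\max(\theta_j,\sqrt\alpha)\big),
\]
and the limit has its unique minimum at
$K=\#\{j:\theta_j>\theta_*\}$.
\end{proof}

\section{Information-theoretic interpretation}
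\label{sec:it}

The loss $\Loss(K)$ is the excess code length, in nats per new sample,
of a code built on $Q_K$. Its increments are
\[
  \tfrac12g_i=
  \KL\big(\mathcal N(0,a_i)\,\|\,\mathcal N(0,\lambda_i)\big)
  -\KL\big(\mathcal N(0,a_i)\,\|\,\mathcal N(0,\epsilon)\big).
\]
Each one compares two codes for the coordinate along $u_i$, and depends
on a true variance $a_i$ that the learner cannot observe. One might
expect knowledge of these variances to help in choosing the rank. By
Theorem~\ref{thm:main}(b), below the collapse threshold full knowledge
of $\Sigma$ saves at most $e^{-cN}$ nats on average.

\section{Discussion}
\label{sec:discussion}

The cutoff rule and the collapse threshold of \cite{Kim2026} were
derived from the spectrum of white noise. We have shown that the rule is
exactly optimal, with overwhelming probability, for every Gaussian
source whose smallest variance $\sigma_{\min}$ keeps
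$\epsilon/\sigma_{\min}$ a fixed distance below $\epsilon_*(\alpha)$. No
larger constant has this property. Three questions remain.

\paragraph{Square data matrices.}
The ratio $\alpha=1$ is not covered. There both $\bar\nu$ and
$\lambda_-$ vanish, and the smallest eigenvalues are not concentrated on
the logarithmic scale used in Lemma~\ref{lem:random}(c).

\paragraph{At and beyond the threshold.}
We do not treat $\epsilon=\epsilon_*(\alpha)$. For larger $\epsilon$ we
have determined the optimum only for finitely many spikes and
$\epsilon\le1$. In general it depends on the population spectrum.

\paragraph{Non-Gaussian data.}
Theorem~\ref{thm:comparison} is deterministic, and the proof of
Theorem~\ref{thm:main}(a) uses Gaussianity only through
Lemma~\ref{lem:random}. Proving that lemma for another source would
extend the exact optimality of $K_\epsilon$ to it.

\end{document}
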